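# Branching Cone Algorithm: A Pass-Optimal Extension of the Perceptron Algorithm to Nonlinear Inequalities

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cone algorithm carries the perceptron's correction rule from linear inequalities to one family of nonlinear ones. We determine what can be achieved in a given number of passes over the data for every Lipschitz family of inequalities in a fixed number of weight vectors. This class includes covering cones, covering by several balls, and multilayer networks with a fixed number of first-layer units. One deterministic correction procedure, which stores a bounded number of examples, is optimal for each family and each number of passes: any randomized algorithm that beats its limiting accuracy needs memory exponential in the dimension. That accuracy is the gap of a geometric relaxation. As an application, fitting a committee machine to within $\varepsilon$ takes $\Theta(\varepsilon^{-3/2})$ passes with two or more smooth nonlinear units, and $\Theta(\varepsilon^{-2})$ passes with two or more rectified linear units.**

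***Index Terms*—Perceptron, covering cones, nonlinear inequalities, committee machines, streaming algorithms, memory lower bounds.**

## I. INTRODUCTION

A *correction procedure* cycles through a set of inequalities and changes its weights when it meets a violated one. Each cycle is a *pass*. Such procedures do not keep the data in memory, so the number of passes is a basic measure of their cost.

The perceptron algorithm is the classical correction procedure for linear inequalities. Wan [14] applied its rule to the nonlinear inequalities $w^Ty_i\ge\|w\|\|y_i\|\cos\theta$, which describe a covering cone. Wan suggested stopping after a fixed number of passes, and noted the lack of an iteration bound. This raises two questions. To which nonlinear inequalities can error correction be extended? And what can any method with limited memory conclude after a fixed number of passes?

An *example* is a pair $(y,\lambda)$ with $y\in R^n$, $\|y\|\le1$, and label $\lambda\in[-1,1]$. Fix $r\ge1$. An $n\times r$ weight matrix $W$ is *admissible* if each column has norm at most 1. A *system* is a nonempty, uniformly bounded family $\mathcal G$ of functions on $[-1,1]^r\times[0,1]\times[-1,1]$ satisfying

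$$|g(u,s,\lambda)-g(u',s',\lambda')|\le\|u-u'\|+|s-s'|+|\lambda-\lambda'|.$$

Given a sequence $Y$ of $m$ examples, we seek $g\in\mathcal G$ and an admissible $W$ such that

$$g(W^Ty_i,\|y_i\|,\lambda_i)\le a,\qquad i=1,\dots,m.\tag{1}$$

Let $L(Y)$ be the infimum of the levels $a$ at which (1) is solvable. No convexity is assumed. Three special cases follow.

- For $g=s\cos\theta-u$ with $\theta<90^\circ$, we have $L(Y)\le0$ exactly when $Y$ has a covering cone of angle $\theta$.
- For the family $g=\frac12\min_j(s^2-2v_ju_j+v_j^2)$, $v\in[0,1]^r$, the number $\sqrt{2L(Y)}$ is the least radius of $r$ equal balls covering $Y$.
- For a Lipschitz network with $r$ first-layer units and bounded weights, $g$ represents the thresholds, the later layers and the loss. After scaling, $L(Y)$ is the least possible maximum training loss.

A *$p$-pass algorithm with $S$ bits* reads $Y$ in the given order $p$ times. After each example it replaces its $S$-bit state by an arbitrary measurable function of the state, the example, the time and a random string. Its answer depends on the final state and that string. For $a\le b$, it *solves the $(a,b)$ problem* if, with probability at least $2/3$, it accepts when $L(Y)\le a$ and rejects when $L(Y)>b$. Memory bounds must hold for all $m$.

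Two known results frame the problem.

*Theorem 1 (Novikoff [9]):* If a unit vector $w$ satisfies $w^Ty_i\ge\gamma>0$ for all $i$, the perceptron algorithm started at zero makes at most $\gamma^{-2}$ corrections.

*Theorem 2 (Giliberti, Hajiaghayi and Monemizadeh [8]):* In one pass, the smallest enclosing ball can be approximated within any fixed factor above $2/\sqrt e$ using $O(n)$ words. Any fixed smaller factor requires memory polynomial in the number of points.

Theorem 2 gives an exact threshold for one convex system and one pass. We obtain the threshold for every system and every number of passes, and show that a single correction procedure attains it. We then determine its order of magnitude for committee machines.

## II. THE BRANCHING CONE ALGORITHM

We first relax (1) by letting the weights be revealed gradually. Extend $Y$ periodically, so that $(y_t,\lambda_t)$ is the example read at time $t$. Let $L_p(Y)$ be the infimum of the levels $a$ for which there are $g\in\mathcal G$, an admissible $W$, and subspaces $V_1\subseteq\dots\subseteq V_{pm}$ with

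$$g(W^TP_ty_t,\|y_t\|,\lambda_t)\le a,\qquad t=1,\dots,pm.\tag{2}$$

Here $P_t$ is the orthogonal projection onto $V_t$. Taking $P_t=I$ shows that $L_p(Y)\le L(Y)$. Define

$$\Gamma_p(a)=\sup\{L(Y):L_p(Y)\le a\},\qquad \Delta_p=\sup_Y\,\bigl(L(Y)-L_p(Y)\bigr).$$

The suprema range over finite sequences in all dimensions, and $\sup\emptyset=-\infty$.

Fix a level $a$ and a tolerance $0<\eta\le1$, and put $K=\lceil16r/\eta^2\rceil$. By the Arzelà–Ascoli theorem, $\mathcal G$ contains a finite $\eta/4$-net $\mathcal G_0$ in the uniform norm.

**The branching cone algorithm:** Maintain a list of *candidates* $(g,W,V)$, where $V$ is a subspace. Start with $(g,0,\{0\})$ for each $g\in\mathcal G_0$. On reading $(y,\lambda)$, keep every candidate satisfying

$$g(W^Ty,\|y\|,\lambda)\le a+\eta.\tag{3}$$

If a candidate violates (3), and $y\in V$ or $\dim V=K$, delete it. Otherwise let $e$ be the unit vector along the component of $y$ orthogonal to $V$. Replace the violating candidate by all triples

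$$\bigl(g,\;W+e\rho^T,\;V+\operatorname{span}(e)\bigr),\qquad \rho\in(K^{-1}\mathbb Z)^r,\tag{4}$$

whose matrix is admissible and satisfies (3). After $p$ passes, accept if some candidate remains.

*Theorem 3 (the convergence theorem):*

1. The algorithm stores at most $2|\mathcal G_0|(2K+1)^{rK}$ examples, whatever the values of $m$, $n$ and $p$.
2. If $L(Y)\le a$, it accepts. If it accepts, then $L_p(Y)\le a+\eta$.
3. A surviving candidate, together with its corrections and their positions in the passes, determines a solution of (1) at level $\Gamma_p(a+\eta)+\eta$. No further pass is needed.

Theorems 3–7 are proved in the Appendix.

To count bits, truncate each example to $O(\log(2rn/\eta))$ bits per coordinate, so that the left side of (2) changes by at most $\eta$. Run the algorithm at level $a+\eta$. For fixed $\mathcal G$ and $\eta$, it then uses $O(n\log n)$ bits, accepts if $L(Y)\le a$, and rejects if $L_p(Y)>a+3\eta$.

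### A. The Branching Cone Algorithm Versus the Cone Algorithm

The cone algorithm adds the whole violating vector to its weights. Rule (4) adds only the part orthogonal to the earlier corrections, so each earlier weight matrix is a projection of the final one. This is why a survivor satisfies (2).

For a nonconvex inequality, a violation need not reveal the right coefficient, so (4) tries every coefficient on a grid. Branching over guesses at violating points appears in the clustering algorithms of [2]. The bound on the number of corrections is an energy-increment argument, as in [7].

### B. The Branching Cone Algorithm Versus All Other Algorithms

The main result is that every gap between (1) and (2) is an obstacle for every algorithm.

*Theorem 4 (the optimality theorem):* There are absolute constants $c,C>0$ with the following property. Let $0<\eta\le1$, and suppose that a sequence $Y$ of $m$ examples in $R^d$ satisfies

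$$L_p(Y)<a-\eta,\qquad L(Y)>b+\eta.$$

If $n\ge Cr\eta^{-2}(d+p\log(2rpm))$, then every $p$-pass algorithm solving the $(a,b)$ problem in $R^n$ uses at least $\exp(c\eta^2n/(rp))$ bits.

Write $\Gamma_p(a-)$ and $\Gamma_p(a+)$ for the one-sided limits of $\Gamma_p$. Since $\Gamma_p$ is monotone, they agree for all but countably many $a$.

*Corollary 1:* Fix any system and any $p\ge1$.

1. The $(a,b)$ problem is solvable deterministically in $p$ passes with $O(n\log n)$ bits if $b>\Gamma_p(a+)$. It requires $2^{\Omega(n)}$ bits if $b<\Gamma_p(a-)$.
2. An interval of length $\varepsilon$ containing $L(Y)$ can be found deterministically in $p$ passes with $O(n\log n)$ bits if $\varepsilon>\Delta_p$. Finding one with probability $2/3$ requires $2^{\Omega(n)}$ bits if $\varepsilon<\Delta_p$.

*Proof:* Part 1 follows from Theorems 3 and 4 with $\eta$ small. For part 2, run the algorithm in parallel on a grid of levels of spacing $\eta$ covering the bounded range of $L$. The least accepted level $a$ satisfies $a-\eta<L(Y)\le a+3\eta+\Delta_p$. Conversely, if $\varepsilon<\Delta_p$, there are $Y,a,b$ with $L_p(Y)<a<a+\varepsilon<b<L(Y)$. An interval of length $\varepsilon$ solves this $(a,b)$ problem, so Theorem 4 applies. □

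Suppose an algorithm only has to output a solution at level $b$ when $L(Y)\le a$. One more pass checks its output and solves the $(a,b)$ problem. Thus part 3 of Theorem 3 is optimal for this task to within one pass.

The closest earlier result is Theorem 2, which closed a gap left in [1], [3]. Its lower bound uses orthogonal increments, a branching tree and a hybrid argument, as does ours. The proof of Theorem 4 must also handle arbitrary inequalities and an algorithm that reads the same data again.

Characterizing the best possible algorithm by the gap of a relaxation is an idea from constraint satisfaction [11]. For streaming constraint satisfaction, Fei, Minzer and Wang obtain such a characterization from a linear program (see [6]). That threshold allows an arbitrarily large constant number of passes, whereas (2) gives a separate threshold for each $p$. Other related work concerns one linear unit: correction bounds for rules of Wan's type [10], an accelerated perceptron with $O(\sqrt{\log m}/\gamma)$ iterations [12], and quadratic memory lower bounds [5].

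### C. The Smallest Number of Passes

By Corollary 1, the number of passes needed for accuracy $\varepsilon$ is governed by the decay of $\Delta_p$.

*Theorem 5:*

1. For every system, $\Delta_p\le\sqrt{r/p}$.
2. If $\beta\ge0$ and $g+\frac\beta2\|u\|^2$ is convex in $u$ for every $g\in\mathcal G$, then $\Delta_p=O((\sqrt r+\beta r)\,p^{-2/3})$.
3. If every $g\in\mathcal G$ has convex sublevel sets in $u$, then $\Delta_p\le\sqrt r/p$.

### D. Committee Machines

Each exponent in Theorem 5 is attained by a standard network. Consider the system consisting of the single function

$$g=|F(u)-\lambda|,\qquad F(u)=\frac1r\sum_{j=1}^r\sigma(u_j),\tag{5}$$

where $\sigma$ is nondecreasing and 1-Lipschitz, with $\sigma(0)=0$. Call $\sigma$ *rectified* if $\sigma(x)=\max(x,0)$. Call it *smooth* if it is $C^2$ and is not affine on any neighborhood of zero. For instance, $\tanh$ is smooth.

*Theorem 6:* Fix $r$ and $\sigma$. As $p\to\infty$, both $\Gamma_p(0)$ and $\Delta_p$ have the order shown in Table I.

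**TABLE I**
**Passes needed with subexponential memory**

| Network | $\Gamma_p(0)$ and $\Delta_p$ | Passes for accuracy $\varepsilon$ |
|---|---|---|
| $r=1$, smooth or rectified | $\Theta(p^{-1})$ | $\Theta(\varepsilon^{-1})$ |
| $r\ge2$, smooth | $\Theta(p^{-2/3})$ | $\Theta(\varepsilon^{-3/2})$ |
| $r\ge2$, rectified | $\Theta(p^{-1/2})$ | $\Theta(\varepsilon^{-2})$ |

By Section II-B, the last column applies both to estimating $L(Y)$ and to finding weights with maximum error at most $L(Y)+\varepsilon$. The bounds on $\Gamma_p(0)$ show that the difficulty persists for data that can be fitted almost exactly.

For classification, take $r=2$, labels $\pm1$, and $g=-\lambda\min(u_1,u_2)$. Then $L(Y)\le-\gamma$ says that the conjunction of two threshold units classifies $Y$ with margin $\gamma$. Here the order $\gamma^{-2}$ from Theorem 1 is the exact order of the number of passes.

*Theorem 7:* For this system, the $(-\gamma,-\gamma/2)$ problem is solvable with $O(n\log n)$ bits if $p>8\gamma^{-2}$. It requires $2^{\Omega(n)}$ bits if $p<\gamma^{-2}/126$.

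## III. CONCLUSION

Error correction extends to all Lipschitz systems of inequalities in a fixed number of weight vectors. For each system and each number of passes, a bounded number of stored examples achieves the same limiting accuracy as any randomized method with subexponential memory. For committee machines, this gives three different pass exponents.

The bound on the number of stored examples is exponential in $r^2/\eta^2$, up to a logarithm in the exponent, so the algorithm is not a practical training method. The lower bound concerns long training sets in a fixed worst-case order. Random orders and the boundary cases of Corollary 1 are not settled here.

## APPENDIX

Throughout, $\|\cdot\|_F$ denotes the Frobenius norm. An admissible matrix satisfies $\|W\|_F^2\le r$.

***Proof of Theorem 3:*** The descendants of an initial candidate form a tree of depth at most $K$, with at most $(2K+1)^r$ children per node. Each child is specified by one example and one grid vector. This proves part 1.

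Suppose $L(Y)\le a$. Then some $g\in\mathcal G_0$ and admissible $W_*$ satisfy (1) at level $a+\eta/2$. Follow the branch for $g$ on which $\rho$ is always $W_*^Te$, rounded toward zero in each coordinate. The vectors $e$ on a branch are orthonormal, so its matrices are admissible. If $P$ projects onto the current subspace $V$, then

$$\|W-PW_*\|_F^2\le Kr/K^2\le\eta^2/16.$$

A violation of (3) gives $\|(W_*-W)^Ty\|>\eta/2$, and hence

$$\|W_*^T(I-P)y\|>\eta/4.\tag{6}$$

Thus $y\notin V$ and $\|W_*^Te\|>\eta/4$. By Bessel's inequality this happens fewer than $K$ times. After the correction $y\in V$, so (6) fails and (3) holds. The branch therefore survives.

Conversely, let $(g,W,V)$ be a survivor, and let $V_t$ be the subspace of its ancestor after time $t$. Later corrections are orthogonal to $V_t$, so that ancestor has matrix $P_tW$. Hence (2) holds at level $a+\eta$. This proves part 2.

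For part 3, let $Y^*$ consist of all examples $(y,\lambda)$ for which some $i\le m$ satisfies

$$g(W^TP_{i+jm}y,\|y\|,\lambda)\le a+\eta,\qquad j=0,\dots,p-1.$$

This set contains $Y$ and is determined by the recorded corrections. Any finite subset, ordered by the corresponding indices $i$, has $L_p\le a+\eta$, and therefore $L\le\Gamma_p(a+\eta)$. Solve (1) to within $\eta/2$ on a sufficiently fine finite net of $Y^*$. By the Lipschitz condition, the solution has the required level on all of $Y^*$. □

The proof of Theorem 4 needs a construction and a lemma.

*Construction:* Take $g,W,P_1,\dots,P_{pm}$ satisfying (2) at level $a-\eta$ for the given sequence in $R^d$. Put $P_t=0$ for $t\le0$ and $P_t=I$ for $t>pm$. Define

$$z_t=(P_t-P_{t-m})y_t,\qquad 1\le t\le(p+1)m.$$

The vectors $z_i,z_{i+m},\dots,z_{i+pm}$ are orthogonal and sum to $y_i$. Let $\mu_t$ be the centered Gaussian law on $R^n$ with covariance $\|z_t\|^2I/n$. Let $G$ be an $n\times d$ matrix with independent centered Gaussian entries of variance $1/n$. Then $Gz_t$ has law $\mu_t$.

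For each $i\le m$, form a complete $N$-ary tree of depth $p$. Give each node at depth $j$ an independent vector with law $\mu_{i+jm}$. The root of tree $i$ is *marked node $i$*. For $t>m$, *marked node $t$* is child number $J_t$ of marked node $t-m$. The pointers $J_t$ are uniform on $\{1,\dots,N\}$, and all these random choices are independent.

In *experiment $t$*, overwrite the vector at marked node $s$ by $Gz_s$, for every $s\le t$. Write $E_t$ for expectation in this experiment.

Each leaf of tree $i$ yields the example $(\bar x,\lambda_i)$, where $x$ is the sum of the vectors on its path and $\bar x=x/\max(1,\|x\|)$. The input lists the leaves of tree 1, then those of tree 2, and so on, in a fixed order. The pointers are not part of the input.

*Lemma 1:* If $\chi$ is the acceptance indicator of a deterministic $p$-pass algorithm with $S$ bits, then

$$E_{pm}\chi-E_{(p+1)m}\chi\le pm\zeta,\qquad \zeta=\sqrt{pmS/(2N)}.$$

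*Proof:* The run has $pm$ segments. Segment $t$ reads the tree whose index is congruent to $t$ modulo $m$; call it the tree of $t$. Let $\Pi_t$ list the states at the ends of the first $\min(t,pm)$ segments. Let $Z_t$ consist of $G$ and all trees other than the tree of $t$, with their pointers.

For $t>m$, let $X_t$ list the $N$ vectors at the children of marked node $t-m$. Let $R_t$ consist of the other vectors of that tree and its pointers $J_s$ with $s<t$. In every experiment before $t$, the list $X_t$ has law $\mu_t^N$, and $X_t$, $J_t$ and $(R_t,Z_t)$ are independent. Passing from experiment $t-1$ to experiment $t$ only replaces entry $J_t$ of $X_t$ by $Gz_t$.

The event $\Pi_{t-m}=\pi$ says that each segment makes the transition prescribed by $\pi$. It is therefore the intersection of events $(X_t,R_t)\in A_\pi$ and $Z_t\in B_\pi$. Define

$$\alpha(\pi,R)=\Pr_{X\sim\mu_t^N}\{(X,R)\in A_\pi\}.$$

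Let $\alpha(\pi,R,v)$ be the same probability after a uniformly chosen entry of $X$ is replaced by $v$. Put

$$\psi_t=\min\left\{1,\ \frac{\alpha(\Pi_{t-m},R_t,Gz_t)}{\alpha(\Pi_{t-m},R_t)}\right\},$$

with $\psi_t=0$ if the denominator vanishes. For $t\le m$, put $\psi_t=1$. We establish two properties of these ratios.

First, every nonnegative function $\varphi$ of $(\Pi_{t-1},Z_t)$ satisfies

$$E_t\varphi\ge E_{t-1}[\psi_t\varphi].\tag{7}$$

For $t\le m$, the list $\Pi_{t-1}$ is a function of $Z_t$, so equality holds. For $t>m$, it is a function of $(\Pi_{t-m},Z_t)$, since the intervening segments read other trees. The pair $(R_t,Z_t)$ has the same law in both experiments. Given this pair, $\Pi_{t-m}=\pi$ has probability $\alpha(\pi,R_t)1_{B_\pi}(Z_t)$ in experiment $t-1$, and $\alpha(\pi,R_t,Gz_t)1_{B_\pi}(Z_t)$ in experiment $t$. Summing over $\pi$ proves (7).

Second, for $t>m$,

$$E_{t-m}(1-\psi_t)\le\zeta.\tag{8}$$

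In experiment $t-m$, the trees depend on $G$ only through $GP_{t-m}$. Since $P_{t-m}z_t=0$, the vector $Gz_t$ is independent of $(\Pi_{t-m},R_t)$.

Fix $\pi,R$ with $\alpha=\alpha(\pi,R)>0$, and condition $\mu_t^N$ on $(X,R)\in A_\pi$. The conditioned law has relative entropy $\ln(1/\alpha)$ with respect to $\mu_t^N$. The average of its $N$ marginals has density $\alpha(\pi,R,v)/\alpha$ with respect to $\mu_t$. By the chain rule and convexity, this average has relative entropy at most $\ln(1/\alpha)/N$. Pinsker's inequality [4] bounds total variation by the square root of half the relative entropy. Therefore

$$E_{t-m}[1-\psi_t\mid\Pi_{t-m}=\pi,R_t=R]\le\sqrt{\ln(1/\alpha)/(2N)}.$$

In experiment $t-m$, the conditional probability of $\pi$ given $(R_t,Z_t)$ is again $\alpha(\pi,R_t)1_{B_\pi}(Z_t)$. Thus $E_{t-m}\ln(1/\alpha)$ is the conditional entropy of $\Pi_{t-m}$, which is at most $pmS$. Jensen's inequality proves (8).

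Now observe that, for $t<s<t+m$, the ratio $\psi_s$ is a function of $(\Pi_{t-1},Z_t)$. Indeed, $s-m\le t-1$, and $s$ and $t$ have different trees. Set $\Phi_t=\psi_{t+1}\cdots\psi_{t+m}$. For $1\le t\le pm$, (8) and then (7) give

$$E_t\Phi_t\ge E_t[\psi_{t+1}\cdots\psi_{t+m-1}]-\zeta\ge E_{t-1}\Phi_{t-1}-\zeta.$$

Since $\Phi_0=1$, we obtain $E_{pm}\Phi_{pm}\ge1-pm\zeta$.

Finally, $\chi$ is a function of $\Pi_{pm}$. Apply (7) for $t=(p+1)m,\dots,pm+1$, with $\varphi=\chi\psi_{t+1}\cdots\psi_{(p+1)m}$. This yields

$$E_{(p+1)m}\chi\ge E_{pm}[\chi\Phi_{pm}]\ge E_{pm}\chi-pm\zeta.\qquad\square$$

***Proof of Theorem 4:*** Put $\kappa=\eta/(9\sqrt r)$. We use standard Gaussian bounds [13], with absolute constants $c_0,C_0>0$. Let $n\ge C_0d/\kappa^2$, let $\xi$ be centered Gaussian with covariance $\tau^2I/n$, and let $h$ be a fixed vector. Each of the inequalities

$$\|G^TG-I\|\le\kappa,\qquad \bigl|\|\xi\|^2-\tau^2\bigr|\le\kappa\tau^2,\qquad|\xi^Th|\le\kappa\tau\|h\|\tag{9}$$

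fails with probability at most $2\exp(-c_0\kappa^2n)$. Choose $N=\lfloor\exp(c_0\kappa^2n/(2p))\rfloor$. We use at most $1+(r+2)mN^p$ instances of (9) in each case below. If $C$ is large enough, they all hold with probability at least $23/24$.

*Case 1: Experiment $pm$.* Condition on $G$ and the pointers. Consider a leaf, and let $t$ be the last overwritten node on its path. Then

$$x=Gv+\xi,\qquad v=P_ty_t,\qquad\tau^2=\|y_t\|^2-\|v\|^2,$$

with $\xi$ Gaussian as above. The matrix $W'=GW/(1+\kappa)$ is admissible. Apply (9) with $h=Gv$ and with each column $w_j'$ of $W'$. We obtain

$$\bigl|\|x\|^2-\|y_t\|^2\bigr|\le3\kappa\|y_t\|^2.$$

Hence $\|\bar x-x\|$ and $\bigl|\|\bar x\|-\|y_t\|\bigr|$ are at most $3\kappa$. Also $|w_j'^T\xi|\le\kappa$ and $|w_j'^TGv-w_j^Tv|\le2\kappa$, so $|w_j'^T\bar x-w_j^Tv|\le6\kappa$. By (2),

$$g(W'^T\bar x,\|\bar x\|,\lambda_t)\le a-\eta+6\kappa\sqrt r+3\kappa\le a.$$

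The input therefore has $L\le a$.

*Case 2: Experiment $(p+1)m$.* The marked leaf of tree $i$ now has $x_i=Gy_i$. If $W'$ is admissible in $R^n$, then $W''=G^TW'/(1+\kappa)$ is admissible in $R^d$. Moreover,

$$|w_j''^Ty_i-w_j'^T\bar x_i|\le2\kappa,\qquad\bigl|\|\bar x_i\|-\|y_i\|\bigr|\le\kappa.$$

The input therefore has $L\ge L(Y)-3\kappa\sqrt r>b$.

For a correct algorithm, the acceptance probability in Case 1 exceeds that in Case 2 by at least $1/3-2/24=1/4$. Fix a random string preserving this difference. Lemma 1 gives

$$S\ge \frac{N}{8(pm)^3}.$$

The choice of $N$ and the lower bound on $n$ complete the proof. □

***Proof of Theorem 5:*** Take a solution of (2) at level $a$. Put $W_t=P_tW$ and $W_0=0$. The increments of $W_t$ are orthogonal in the Frobenius inner product, and their squared norms sum to at most $r$. For any integer $1\le q\le p$, some run of $q$ passes, starting after a time $T$ divisible by $m$, therefore satisfies

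$$D=\|W_{T+qm}-W_T\|_F^2\le r/\lfloor p/q\rfloor.$$

Define the admissible matrices

$$U_i=\frac1q\sum_{j=0}^{q-1}W_{T+jm+i},\qquad 1\le i\le m.$$

The matrix $q(U_m-U_i)$ is a sum of increments over disjoint intervals, so $\|U_m-U_i\|_F\le\sqrt D/q$.

The vector $U_i^Ty_i$ is an average of $q$ points at which $g(\cdot,\|y_i\|,\lambda_i)\le a$. In part 1 take $q=1$, and in part 3 take $q=p$. In both cases the average satisfies the same inequality. Thus $U_m$ solves (1) at level $a+\sqrt D/q$, as required.

For part 2, all $q$ points lie within $\sqrt D$ of $W_T^Ty_i$, so their variance is at most $D$. Jensen's inequality for $g+\frac\beta2\|u\|^2$ gives

$$L(Y)\le a+\frac{\sqrt D}{q}+\frac{\beta D}{2}\le a+\sqrt{\frac{2r}{pq}}+\frac{\beta rq}{p}.$$

Take $q=\lceil p^{1/3}\rceil$. □

***Proof of Theorem 6:*** The upper bounds follow from Theorem 5. For $r=1$, monotonicity of $\sigma$ gives convex sublevel sets. For smooth $\sigma$, the function $g$ is the maximum of two functions with bounded Hessians on the cube, so part 2 applies.

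Put $\varepsilon=\Gamma_p(0)$. Then $0\le\varepsilon\le\Delta_p\to0$, and it suffices to bound $\varepsilon$ below for large $p$. Constants in this proof depend only on $r$ and $\sigma$.

*Step 1: The examples.* Let $M=2p$. A *path* is a sequence $\mathbf u=(u_1,\dots,u_M)$ in $R^r$. Associate with it the vector

$$y(\mathbf u)=\sqrt2\,\bigl(u_1,\sqrt M(u_2-u_1),\dots,\sqrt M(u_M-u_{M-1})\bigr),$$

and put $\|\mathbf u\|=\|y(\mathbf u)\|$. Let $Q_k$ project onto the first $k$ blocks of $R^{rM}$. The matrix given by $W^T=2^{-1/2}(I,I/\sqrt M,\dots,I/\sqrt M)$ is admissible, and $W^TQ_ky(\mathbf u)=u_k$.

Call a path *level*, with label $\lambda$, if $F(u_k)=\lambda$ for all odd $k$ or for all even $k$. Take finitely many level paths of norm at most 1, with the odd type listed first. Their examples have $L_p=0$: in pass $j$, use $Q_{2j-1}$ for the odd type and $Q_{2j}$ for the even type. Hence they have $L\le\varepsilon$.

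By compactness of the set of admissible matrices, there is one linear map $T_0$ from paths to $R^r$, of norm at most $\sqrt r$, such that

$$|F(T_0\mathbf u)-\lambda|\le\varepsilon\tag{10}$$

for all level paths of norm at most 1.

*Step 2: Normalization.* There are points $a_0,\dots,a_r$ of norm at most $1/4$, near which $F$ is $C^2$, such that any $r$ of the gradients $\nabla_j=\nabla F(a_j)$ are linearly independent. Write $e_j$ for the coordinate vectors and $\mathbf1$ for their sum.

- In the rectified case, take $a_0=h\mathbf1$ and $a_j=h(2e_j-\mathbf1)$, with $h>0$ small. The gradients are proportional to $\mathbf1,e_1,\dots,e_r$.
- In the smooth case, choose a small $x$ with $\sigma'(x)\sigma''(x)\ne0$. It exists because $\sigma'^2$ is not constant near zero. Take $a_0=x\mathbf1$ and $a_j=a_0+he_j$, with $h>0$ small. The gradients are proportional to $\mathbf1$ and $\mathbf1+\omega e_j$, with $\omega$ small and nonzero.

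Consequently there are constants $c_1>0$ and $0<s_0\le1/4$ such that

$$\max_j|F(a_j+v)-F(a_j)|\ge c_1\|v\|\qquad\text{if }\|v\|\le s_0.\tag{11}$$

Identify $R^r$ with the constant paths, and let $A$ be the restriction of $T_0$ to them. By (10), $|F(Av)-F(v)|\le\varepsilon$ for $\|v\|\le1/2$. Since $F$ is 1-Lipschitz, (11) gives $\|Av\|\ge c_1s_0-2\varepsilon$ when $\|v\|=s_0$. Thus $A^{-1}$ is bounded for large $p$.

The map $T=A^{-1}T_0$ is bounded and fixes constant paths. Choose a constant $0<s_1\le1/2$ with $\|T\|s_1\le s_0$. Suppose a level path lies within $s_1$ of a constant path whose value has norm at most $1/4$. Then $\|\mathbf u\|\le1$ and $\|T\mathbf u\|\le1/2$. Since $T_0=AT$,

$$|F(T\mathbf u)-\lambda|\le2\varepsilon.\tag{12}$$

*Step 3: The coefficients vary slowly.* Write $T\mathbf u=\sum_kB_ku_k$, where $\sum_kB_k=I$. Suppose $\mathbf v$ vanishes at all odd indices or at all even indices. Then each path $a_j+\mathbf v$ is level, with label $F(a_j)$. Scaling to $\|\mathbf v\|=s_1$ and applying (11) and (12) gives $\|T\mathbf v\|=O(\varepsilon)\|\mathbf v\|$.

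For these paths, $\|\mathbf v\|^2\le4M\sum_k\|v_k\|^2$. Thus the block matrices $(B_k)_{k\text{ odd}}$ and $(B_k)_{k\text{ even}}$ have operator norm $O(\varepsilon\sqrt M)$. Each has $r$ rows, so $\sum_k\|B_k\|_F^2=O(\varepsilon^2M)$.

Put $f_k=\sum_{l>k}B_l$, so that $f_0=I$ and $f_M=0$. Cauchy–Schwarz and summation by parts give

$$\|f_k-f_l\|_F=O\bigl(\varepsilon\sqrt{M|k-l|}\bigr),\qquad T\mathbf u=u_1+\sum_{l=1}^{M-1}f_l(u_{l+1}-u_l).\tag{13}$$

Comparing $f_0$ and $f_M$ gives $\varepsilon=\Omega(1/M)$. This settles $r=1$.

*Step 4: A limiting coefficient.* Let $r\ge2$, and suppose the claimed lower bound fails. Along some sequence of $p$, we then have $\varepsilon=o(M^{-1/2})$ in the rectified case, or $\varepsilon=o(M^{-2/3})$ in the smooth case. Take $q=1$ or $q=\lceil M^{1/3}\rceil$, respectively. Put $\delta=s_2\sqrt{q/M}$, with a constant $s_2>0$ chosen below.

In both cases $\delta\to0$, $\varepsilon\sqrt{Mq}\to0$, and $\varepsilon=o(\delta)$. In the smooth case, $\varepsilon=o(\delta^2)$.

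Let $k$ be the first index with $\|f_k-I\|_F\ge\sqrt r/2$. By (13), after passing to a subsequence, $f_l\to f$ uniformly for $|l-k|\le q$, where $\|f-I\|_F=\sqrt r/2$. Since $f\ne I$ and $f\ne0$, we have $q<k<M-q$ for large $p$.

Let $c(s)$ be a fixed Lipschitz curve, defined near zero, along which $F$ is constant, with $\|c(0)\|\le1/4$. Its *test path* is

$$u_l=c\bigl(\delta\max\{-1,\min\{1,(l-k)/q\}\}\bigr).$$

This path is level. Its squared distance from the constant path $c(0)$ is $O(\delta^2+M\delta^2/q)=O(s_2^2)$. We use only finitely many fixed curves, and choose $s_2$ so that (12) applies to all of them. By (13),

$$T\mathbf u=c(-\delta)+f\bigl(c(\delta)-c(-\delta)\bigr)+o(\delta).\tag{14}$$

For each $j$ and each $v$ in a fixed basis of $\nabla_j^\perp$, the implicit function theorem supplies such a $C^2$ curve with $c(0)=a_j$ and $c'(0)=v$. Then $T\mathbf u=a_j+\delta(2f-I)v+o(\delta)$, and (12) forces $\nabla_j^Tfv=0$.

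Every $\nabla_j$ is therefore an eigenvector of $f^T$. Since any $r$ of these $r+1$ vectors are independent, their eigenvalues agree. Thus $f=\mu I$, and $\|f-I\|_F=\sqrt r/2$ gives $\mu\in\{1/2,3/2\}$. One more test rules out both values.

*Case 1: Rectified units.* Take $c(s)=(h-\max(s,0))e_1+se_2$, along which $F=h/r$. By (14),

$$T\mathbf u=(h-\mu\delta)e_1+(2\mu-1)\delta e_2+o(\delta).$$

Hence $|F(T\mathbf u)-h/r|=\delta/(2r)+o(\delta)$. This contradicts (12).

*Case 2: Smooth units.* Let $H$ be the Hessian of $F$ at $a_0$, and put $v=e_1-e_2$. Then $\nabla_0^Tv=0$ and $v^THv=2\sigma''(x)/r\ne0$. Take a $C^2$ curve in the level set with $c(0)=a_0$ and $c'(0)=v$. Differentiating $F(c(s))$ twice gives $\nabla_0^Tc''(0)=-v^THv$.

Let $\mathbf u^\pm$ be the test paths of $c(\pm s)$. By (14),

$$T\mathbf u^\pm=a_0\pm(2\mu-1)\delta v+o(\delta).$$

On $[-\delta,\delta]$, the curve $c(s)+c(-s)$ has equal endpoints and length $O(\delta^2)$. Since $f_l\to f$ uniformly on the window, (13) gives

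$$T\mathbf u^++T\mathbf u^-=c(-\delta)+c(\delta)+o(\delta^2)=2a_0+\delta^2c''(0)+o(\delta^2).$$

Taylor's formula now yields

$$F(T\mathbf u^+)+F(T\mathbf u^-)-2F(a_0)=\bigl((2\mu-1)^2-1\bigr)\delta^2v^THv+o(\delta^2).$$

The factor $(2\mu-1)^2-1$ is $-1$ or $3$. By (12), however, the left side has absolute value at most $4\varepsilon=o(\delta^2)$. This contradiction finishes the proof. □

***Proof of Theorem 7:*** If $p>8\gamma^{-2}$, then $\Delta_p<\gamma/2$ by Theorem 5, and Corollary 1 gives the upper bound.

For the lower bound, let $M\in\{p+2,p+3\}$ be odd. Put $\gamma'=(6(4M+5))^{-1/2}\ge(126p)^{-1/2}$, so that $\gamma'>\gamma$. With orthonormal vectors $e',e_0,\dots,e_M$, define the unit vectors

$$x_k=\frac{e_0+(-1)^k(e'-2e_k)}{\sqrt6},\qquad w_{1,2}=\sqrt6\,\gamma'\Bigl(e_0\pm2\Bigl(e'+\sum_{k=1}^Me_k\Bigr)\Bigr).$$

List the *vertices* $x_1,\dots,x_M$ with label $-1$. Then list the *edges* $(x_k+x_{k+1})/2$, for $k=1,\dots,M$, with label $+1$, where $x_{M+1}=x_1$.

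If $L<0$, each vertex has a negative inner product with one of two weight vectors. Adjacent vertices cannot use the same weight vector, because their edge is a positive example. This would two-color an odd cycle. Hence $L\ge0$.

For the relaxation, start with $V=\operatorname{span}(e_0,e')$. The outputs at each vertex are $(3\gamma',-\gamma')$ or $(-\gamma',3\gamma')$; regard these as two colors. Adding $e_k$ to $V$ changes only the color of $x_k$. Every vertex, and every edge with differently colored ends, satisfies (2) at level $-\gamma'$.

Initially only edge $M$ has ends of the same color. In pass $j$, add $e_{M-j+1}$ just before reading edge $M-j+1$. This repairs that edge and spoils only edge $M-j$, which has already been read in this pass. Thus $L_p\le-\gamma'<-\gamma$, and Theorem 4 applies. □

## REFERENCES

[1] P. K. Agarwal and R. Sharathkumar, "Streaming algorithms for extent problems in high dimensions," *Algorithmica*, vol. 72, pp. 83–98, 2015.

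[2] M. Bădoiu, S. Har-Peled and P. Indyk, "Approximate clustering via core-sets," *Proc. ACM Symp. Theory of Computing*, 2002.

[3] T. M. Chan and V. Pathak, "Streaming and dynamic algorithms for minimum enclosing balls in high dimensions," *Computational Geometry*, vol. 47, pp. 240–247, 2014.

[4] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[5] Y. Dagan, G. Kur and O. Shamir, "Space lower bounds for linear prediction in the streaming model," *Proc. Conf. Learning Theory*, 2019.

[6] Y. Fei, D. Minzer and S. Wang, "Near-optimal space lower bounds for streaming CSPs," arXiv:2604.01400, 2026.

[7] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, pp. 175–220, 1999.

[8] J. Giliberti, M. Hajiaghayi and M. Monemizadeh, "Minimum enclosing balls in high dimensions: Optimal approximation across models," arXiv:2612.12054, 2026.

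[9] A. B. J. Novikoff, "On convergence proofs on perceptrons," *Proc. Symp. Mathematical Theory of Automata*, vol. 12, pp. 615–622, 1962.

[10] C. Panagiotakopoulos and P. Tsampouka, "The perceptron with dynamic margin," *Proc. Algorithmic Learning Theory*, 2011.

[11] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" *Proc. ACM Symp. Theory of Computing*, 2008.

[12] N. Soheili and J. Peña, "A smooth perceptron algorithm," *SIAM J. Optimization*, vol. 22, pp. 728–737, 2012.

[13] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[14] S. J. Wan, "Cone algorithm: An extension of the perceptron algorithm," *IEEE Trans. Systems, Man, and Cybernetics*, vol. 24, no. 10, 1994.
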